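\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\Large\bf SHARP ACCURACY THRESHOLDS FOR GAIN-ONLY\\ NEURAL BACKSTEPPING AT PRESCRIBED DECAY RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazquez and Krstic proved that a PDE backstepping controller remains exponentially stabilizing when its gain is replaced by a neural approximation whose uniform error is below an explicit threshold. We study the largest possible threshold. For the Dirichlet reaction-diffusion equation with reaction coefficient bounded by $B$, target damping $c$ and decay rate $c+1/12$, their threshold is $O(\e^{-2(B+c)})$. We prove that for all $B>0$ and $c\ge0$ the best threshold is, up to absolute constant factors, $\sqrt{1+B+c}\,(1+\Lambda)\e^{-\Lambda}$, with an explicit exponent $\Lambda$ of order $B/\sqrt{1+B+c}$. For fixed $B$, the admissible absolute error therefore tends to infinity with the decay rate. The exponent changes form when the rate passes approximately $0.836B$, where a periodic reaction coefficient becomes more sensitive than the constant ones. We prove a corresponding result for Neumann actuation, and find both thresholds exactly when $c\le B$ and the rate is at most $B/2$ (Dirichlet) or $B/3$ (Neumann). For a hyperbolic PIDE and for $2\times2$ hyperbolic systems, we find the exact threshold at every decay rate. All our sufficient conditions for $L^2$ decay allow time-varying errors.

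\medskip
\noindent{\bf Keywords} PDE backstepping, neural operators, gain approximation, stability radius, rapid stabilization, parametric resonance

\noindent{\bf MR Subject Classification} 35Q93, 93C20, 93D09, 93D15
\end{abstract}

\section{Introduction}

\subsection{Learned gains in PDE backstepping}
A backstepping gain is obtained from a kernel equation, which has to be solved again whenever the plant changes. Bhan, Shi and Krstic \cite{BSK,KBS} proposed to learn the map from coefficients to kernels with a neural operator (NO) such as DeepONet \cite{Lu}. Vazquez and Krstic \cite{VK} showed that it is enough to learn the gain, which is a function of one variable.

Their main results, Theorems 3, 6, 7 and 10 of \cite{VK}, share one form. Given bounds on the coefficients and a decay rate, every gain whose uniform error is below an explicit threshold achieves that rate. For $u_t=u_{xx}+\lambda(x)u$ with $\|\lambda\|_\infty\le B$, Dirichlet actuation and target damping $c$, the rate is $c+\frac1{12}$ and the threshold is
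\begin{equation}\label{old}
\frac{1}{\sqrt{20}\,\bigl(1+(c+B)\e^{2(c+B)}\bigr)}.
\end{equation}
This formula suggests that faster decay must be paid for with exponentially better accuracy.

\subsection{Contribution of this work}
We keep the four designs of \cite{VK} and study the largest valid threshold $\epsilon^*$ for a decay rate $\gamma$. Our main result, Theorem~\ref{th-main}, applies to every $B>0$ and $c\ge0$. At the rate $\gamma=c+\frac1{12}$ it replaces \eqref{old} by
\begin{equation}\label{new}
\epsilon^*\asymp\sqrt{1+B+c}\,(1+\Lambda)\,\e^{-\Lambda},\qquad \Lambda=\Lambda(B,\gamma).
\end{equation}
Throughout, $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. The exponent is defined in \eqref{Lambda}. It equals $\sqrt{B-\gamma}$ exactly when $\gamma\le\kappa B$, where $\kappa\approx0.836$. Beyond that point it is produced by parametric resonance in space, and $\Lambda\sim B/(\pi\sqrt\gamma)$ as $\gamma/B\to\infty$. In particular $\epsilon^*\asymp\sqrt{1+c}$ for $c\ge B^2$. The theorem covers Neumann actuation as well.

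Three further results accompany it.
\begin{itemize}
\item For $c\le B$ and rates up to $B/2$ (Dirichlet) or $B/3$ (Neumann) that are below the rate of the target system, Theorem~\ref{th-exact} gives $\epsilon^*$ in closed form. For $B=20$, $c=0$ and $\gamma=\frac1{12}$, its Dirichlet value is about $0.46$, whereas \eqref{old} is about $5\cdot10^{-20}$.
\item For $c\ge\max\{1,2B,6\gamma\}$, Theorem~\ref{th-large} shows that the Dirichlet threshold has order $c$, and gives the Neumann order too.
\item For the two hyperbolic plants, Theorems~\ref{th-pide} and~\ref{th-2x2} give $\epsilon^*$ in closed form for all coefficient bounds and all rates.
\end{itemize}
For the parabolic plants with $\gamma<c$ outside the ranges of Theorems~\ref{th-exact} and~\ref{th-large}, we do not determine the order of $\epsilon^*$.

\subsection{Comparison of approaches}
NO backstepping has been extended to $2\times2$ systems \cite{WDK}, adaptive control \cite{LBSK,BSK2}, prescribed-time control \cite{LBW}, event-triggered gain scheduling \cite{ZAEY} and Fredholm designs \cite{BKS}. These works give sufficient accuracies. To our knowledge, the best thresholds for the theorems of \cite{VK} have not appeared in the literature. Convergence of the closed-loop spectrum under gain approximation is studied in \cite{RW}. Estimates in $L^2$ for Dirichlet actuation errors are known \cite{KK,ZQJ}, so we do not regard the passage from $H^1$ to $L^2$ as new in itself.

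From \cite{VK} we take the idea of transforming with the exact kernel, so that the error becomes a boundary input. In place of a Lyapunov functional and a bound on the inverse kernel, we use the transfer function from this input to the state of the plant. This is the small-gain approach to stability radii \cite{HP}. For positive systems it is known to be exact at a real frequency \cite{SH}, and our hyperbolic proofs follow that pattern.

In the parabolic case one must maximize the solution of a Sturm--Liouville equation over sign-changing potentials, at complex spectral parameters. At the spectral parameter zero this is the determinant problem of \cite{ACF}. At real parameters, the fastest growth is the Lyapunov exponent of a planar switched system. Extremal norms and worst-case bang-bang trajectories for such systems are known \cite{Bar,Bos,AM}; see also \cite{Har} for the oscillator. Our $\Lambda$ is an instance of that theory. We derive it directly, because we need uniform constants and monotonicity in $\gamma$. The main additional work is to show that complex frequencies are no worse than real ones, up to a constant in Theorem~\ref{th-main} and exactly in Theorem~\ref{th-exact}.

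\subsection{Consequences for training}
As in \cite{VK}, accuracy means absolute uniform error. Parabolic gains can be exponentially large in $\sqrt{B+c}$, so a generous absolute tolerance may still be a small relative one, and we make no claim about network size. Our proofs do not depend on how the approximate gain is produced. On compact sets of coefficients, NOs of any prescribed accuracy are supplied by universal approximation \cite{BSK,KBS,VK}.

\subsection{Structure of this paper}
Section~\ref{s-pide} sets up the method and applies it to the hyperbolic PIDE. Section~\ref{s-rd} treats the two reaction-diffusion designs and contains the main theorem. Section~\ref{s-2x2} deals with $2\times2$ systems, and Section~\ref{s-concl} lists open questions.

\section{1-D hyperbolic PIDE}\label{s-pide}
On $0<x<1$, consider
\begin{equation}\label{pide}
u_t=u_x+g(x)u(0,t)+\int_0^xf(x,y)u(y,t)\,dy,\qquad u(1,t)=U(t),
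\end{equation}
where $f$ and $g$ are Lipschitz, $\|f\|_\infty\le B_f$ and $\|g\|_\infty\le B_g$.

\subsection{Backstepping design}
Let $K$ solve
\[
K_x+K_\xi=\int_\xi^xK(x,y)f(y,\xi)\,dy-f(x,\xi),\qquad K(x,0)=\int_0^xK(x,y)g(y)\,dy-g(x)
\]
on $0\le\xi\le x\le1$, and put $K_1=K(1,\cdot)$. By \cite{KS,VK}, the map
\begin{equation}\label{trans}
w(x,t)=u(x,t)-\int_0^xK(x,\xi)u(\xi,t)\,d\xi
\end{equation}
is an isomorphism of $L^2(0,1)$, and under $U=\int_0^1K_1u\,d\xi+d(t)$ it takes \eqref{pide} to
\begin{equation}\label{pidetarget}
w_t=w_x,\qquad w(1,t)=d(t).
\end{equation}
Here and in the later sections, solutions are the usual weak solutions of the target system, transformed back. No bounds on the kernels will be needed.

\subsection{Admissible accuracy of an approximate gain}
This subsection applies to all four designs. Let $z$ denote the plant state, which has one or two components in $L^2(0,1)$, and put $\|z\|_{L^1}=\sum_i\|z_i\|_{L^1}$. Replacing the exact gain $K_1$ by $\hat K_1=K_1+e$ produces the input
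\[
d(t)=\int_0^1e(\xi,t)\cdot z(\xi,t)\,d\xi .
\]
The real measurable error $e$ has \emph{accuracy $\epsilon$} if each component is bounded by $\epsilon$ in modulus. The closed loop \emph{decays at rate $\gamma>0$} if, for some $M$, all solutions satisfy
\begin{equation}\label{decay}
\|z(\cdot,t)\|_{L^2}\le M\e^{-\gamma(t-t_0)}\|z(\cdot,t_0)\|_{L^2},\qquad t\ge t_0 .
\end{equation}
For a class of plants, the \emph{best threshold} $\epsilon^*$ is the supremum of those $\epsilon$ for which \eqref{decay} holds for every plant in the class and every smooth time-independent error of accuracy $\epsilon$.

Each exact design, with the additional input $d$, will have the following two properties.
\begin{itemize}
\item[(H1)] For locally bounded $d$, the solution $z(t)=S(t)z(0)+(Rd)(t)$ is continuous in $L^2$, and for some $\gamma'>\gamma$ and $C$,
\[
\|S(t)\|\le C\e^{-\gamma't},\qquad \|(Rd)(t)\|_{L^2}\le C\|\e^{-\gamma'(t-\cdot)}d\|_{L^6(0,t)} .
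\]
\item[(H2)] The solutions $(z,d)$ proportional to $\e^{st}$ are the multiples of $\e^{st}(\varphi(x,s),\psi(s))$. Here $\varphi$ and $\psi$ are continuous, entire in $s$ and real for real $s$. Moreover $\psi(-\gamma)>0$, and $\psi$ has no zero in $\Re s\ge-\gamma$.
\end{itemize}
The exponent $6$ is chosen to accommodate Dirichlet actuation of the heat equation. Define
\[
h(x,s)=\frac{\varphi(x,s)}{\psi(s)},\qquad \Gamma=\sum_i\int_0^1\sup_{\Re s=-\gamma}|h_i(x,s)|\,dx .
\]

\begin{lemma}\label{l-gain}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] If $\epsilon\Gamma<1$, then \eqref{decay} holds for every error of accuracy $\epsilon$, including time-varying ones, with $M$ independent of the error.
\item[(ii)] If $\epsilon\|h(\cdot,-\gamma)\|_{L^1}>1$, then \eqref{decay} fails for some smooth time-independent error of accuracy $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (H1), the map $z\mapsto S(\cdot)z(0)+R(\int e\cdot z)$ is a contraction of $C([0,t_1];L^2)$ for small $t_1$. Iteration gives a unique global solution. Time shifts preserve the assumption on $e$, so take $t_0=0$.

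Now fix any $t_1>0$ and cut off $d$ after $t_1$. The Laplace transforms of $Rd$ and $d$ solve the stationary problem in (H2), so the former is $h(\cdot,s)$ times the latter. Put $D(t)=\e^{\gamma t}d(t)$ and $N(t)=\e^{\gamma t}\|z(t)\|_{L^2}$. Since $|d|\le\epsilon\|z\|_{L^1}$, Minkowski's inequality and Plancherel's theorem give
\[
\|D\|_{L^2}\le CN(0)+\epsilon\sum_i\int_0^1\|\e^{\gamma t}(Rd)_i(x,t)\|_{L^2_t}\,dx\le CN(0)+\epsilon\Gamma\|D\|_{L^2}.
\]
Thus $\|D\|_{L^2}\le CN(0)$, with constants independent of $t_1$ and $e$. Let $\bar N=\max_{[0,t_1]}N$. From (H1) and $\|D\|_{L^6}\le\|D\|_{L^\infty}^{2/3}\|D\|_{L^2}^{1/3}$ we get
\[
\bar N\le CN(0)+C\bar N^{2/3}N(0)^{1/3}.
\]
Young's inequality gives $\bar N\le MN(0)$.

(ii) By continuity, the strict inequality also holds at some real $s_0>-\gamma$. Approximate $\epsilon\operatorname{sign}h_i(\cdot,s_0)$ by smooth functions bounded by $\epsilon$, and scale them down so that $\int e\cdot h(\cdot,s_0)=1$. Then $\e^{s_0t}\varphi(x,s_0)$ solves the closed loop and violates \eqref{decay}.
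\end{proof}

Let $\epsilon_\circ$ be the infimum of $1/\Gamma$ over the class of plants. Every error of accuracy $\epsilon<\epsilon_\circ$, time-varying or not, gives \eqref{decay}, and
\begin{equation}\label{sandwich}
\epsilon_\circ\le\epsilon^*\le\frac{\psi(-\gamma)}{\|\varphi(\cdot,-\gamma)\|_{L^1}}\qquad\text{for each plant in the class.}
\end{equation}

\subsection{Stabilization under NO gain feedback}
\begin{theorem}\label{th-pide}
Let $B_f,B_g,\gamma>0$, $\rho=\sqrt{B_f+\gamma^2/4}$ and $E(x)=\e^{-\gamma x/2}\sinh(\rho x)/\rho$. For the class \eqref{pide},
\begin{equation}\label{pidethr}
\epsilon_\circ=\epsilon^*=\frac{\e^{-\gamma}}{E(1)+B_g\int_0^1E(x)\,dx}.
\end{equation}
Thus every NO gain of accuracy below this number gives decay at rate $\gamma$, and the statement for arbitrary errors is false with any larger number.
\end{theorem}

\begin{proof}
In \eqref{pidetarget} we have $w(x,t)=d(t+x-1)$ for $t+x>1$, which gives (H1). Property (H2) holds with the solution of
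\[
\varphi(x,s)=\e^{sx}-\int_0^x\e^{s(x-y)}\Bigl(g(y)+\int_0^yf(y,\xi)\varphi(\xi,s)\,d\xi\Bigr)dy .
\]
Indeed, \eqref{trans} preserves the value at $x=0$, so it maps $\varphi$ to $\e^{sx}$, and $\psi(s)=\e^s$.

Let $\Phi=\varphi(\cdot,-\gamma)$ for the plant $f=-B_f$, $g=-B_g$. It solves a Volterra equation with nonnegative kernel and forcing. For any plant in the class and $\Re s=-\gamma$, the function $|\varphi|$ is a subsolution of that equation. Hence $|\varphi|\le\Phi$ and $\Gamma\le\e^\gamma\int_0^1\Phi$. By \eqref{sandwich}, both thresholds equal $\e^{-\gamma}/\int_0^1\Phi$.

Finally, $Y=\int_0^x\Phi$ satisfies $Y''+\gamma Y'-B_fY=B_g$, $Y(0)=0$ and $Y'(0)=1$. Therefore $Y=E+B_g\int_0^xE$.
\end{proof}

At the same rate, \cite[Theorem 3]{VK} has the threshold $2\sqrt\gamma\,\e^{-4\gamma}/(1+(B_f+B_g)\e^{B_f+B_g})$. In comparison, \eqref{pidethr} is asymptotic to $\gamma\e^{-\gamma}/(1+B_g)$ as $\gamma\to\infty$. For $B_f=B_g=10$ and $\gamma=1$, the two values are about $4\cdot10^{-12}$ and $0.037$.

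\section{Reaction-diffusion equation}\label{s-rd}
Consider
\begin{equation}\label{rd}
u_t=u_{xx}+\lambda(x)u,\qquad \lambda\text{ Lipschitz},\quad\|\lambda\|_\infty\le B,
\end{equation}
with $B>0$. In the Dirichlet case $u(0,t)=0$ and $u(1,t)=U(t)$, and we set $j=1$. In the Neumann case $u_x(0,t)=0$ and $u_x(1,t)=U(t)$, and we set $j=0$.

\subsection{Backstepping design}
Fix $c\ge0$, and in the Neumann case also $q>0$. Let $K$ solve
\[
K_{xx}-K_{\xi\xi}=(\lambda(\xi)+c)K,\qquad K(x,x)=-\frac12\int_0^x(\lambda+c),
\]
with $K(x,0)=0$ if $j=1$ and $K_\xi(x,0)=0$ if $j=0$. By \cite{SK,VK}, the map \eqref{trans} is an isomorphism of $L^2(0,1)$ that takes \eqref{rd} to $w_t=w_{xx}-cw$, with the same condition at $x=0$.

\subsubsection{Dirichlet case}
With $K_1=K(1,\cdot)$ and $U=\int_0^1K_1u\,d\xi+d$, we have $w(1,t)=d$. Put
\[
F(x,\zeta)=\frac{\sinh(x\sqrt\zeta)}{\sqrt\zeta},\qquad\psi(s)=F(1,s+c),\qquad m_n=\nu_n=n^2\pi^2 .
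\]

\subsubsection{Neumann case}
With $K_1=K_x(1,\cdot)+qK(1,\cdot)$ and
\[
U=(K(1,1)-q)u(1,t)+\int_0^1K_1u\,d\xi+d,
\]
we have $w_x(1,t)+qw(1,t)=d$. This is the target system of \cite{VK}; the sign of $q$ in the feedback printed there has to be reversed to obtain it. As there, only $K_1$ is approximated. Put
\[
F(x,\zeta)=\cosh(x\sqrt\zeta),\qquad\psi(s)=F_x(1,s+c)+qF(1,s+c),\qquad m_n=(n-\tfrac12)^2\pi^2,
\]
and let $\nu_n\in((n-1)^2\pi^2,m_n)$ solve $\sqrt\nu\tan\sqrt\nu=q$.

\subsubsection{Facts common to both cases}
The target eigenvalues are $-c-\nu_n$, so we assume $0<\gamma<c+\nu_1$. In target coordinates, $R$ is convolution with an eigenfunction series whose coefficients are $O(n\e^{-(c+\nu_n)t})$. Its $L^2$ norm is $O(t^{-3/4}\e^{-\gamma''t})$ for every $\gamma''<c+\nu_1$. Since $t^{-3/4}\in L^{6/5}(0,1)$, H\"older's inequality gives (H1).

Let $\varphi$ solve
\begin{equation}\label{sl}
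\varphi''=(s-\lambda(x))\varphi,\qquad \varphi(0)=1-j,\quad\varphi'(0)=j .
\end{equation}
Since $K(0,0)=0$, the map \eqref{trans} preserves Cauchy data at $0$. It therefore takes $\varphi$ to $F(\cdot,s+c)$, which proves (H2). The Hadamard products of $\psi$ and $F$, which have order $1/2$, give
\begin{equation}\label{prod}
\frac{\psi(-\gamma+i\omega)}{\psi(-\gamma)}=\prod_{n\ge1}\Bigl(1+\frac{i\omega}{\nu_n+c-\gamma}\Bigr),\qquad
\frac{F(x,\zeta+i\omega)}{F(x,\zeta)}=\prod_{n\ge1}\Bigl(1+\frac{i\omega}{m_n/x^2+\zeta}\Bigr)
\end{equation}
for $0<x\le1$ and $\zeta>-m_1$.

\subsection{Worst-case growth of the plant solutions}
From here to the end of the proof of Theorem~\ref{th-large}, $C$ denotes absolute constants. Write
\[
a=\sqrt{B+\gamma},\qquad b=B-\gamma,\qquad b_+=\max\{b,0\}.
\]
At $s=-\gamma$, equation \eqref{sl} reads $y''=Qy$ with $Q=-\gamma-\lambda\in[-a^2,b]$. For $\ell>\sqrt{b_+}$ define
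\[
T_+=\int_\ell^\infty\frac{dr}{r^2-b},\qquad T_-=\int_{-\infty}^\ell\frac{dr}{r^2+a^2},\qquad
H(\ell)=\frac12\ln\frac{\ell^2+a^2}{\ell^2-b}-\ell(T_++T_-).
\]
Differentiation gives $H'=-(T_++T_-)<0$, and $H(\ell)\to-\infty$ as $\ell\to\infty$. Set
\begin{equation}\label{Lambda}
\Lambda=\Lambda(B,\gamma)=\inf\{\ell>\sqrt{b_+}:\ H(\ell)\le0\}.
\end{equation}
Let $\rho_0\approx0.299$ be the zero of the decreasing function
\[
H_0(\rho)=\tfrac12\ln\tfrac{1+\rho^{-2}}4-\rho\bigl(\tfrac\pi2+\arctan\rho\bigr),
\]
and let $\kappa=(1-\rho_0^2)/(1+\rho_0^2)\approx0.836$. The proofs use only $\kappa>1/2$, which follows from $H_0(1/\sqrt3)<0$.

\begin{lemma}\label{l-growth}
Let $B,\gamma>0$ and $C_0=\e^\pi$.
\begin{itemize}
\item[(a)] If $\gamma\le\kappa B$, then $\Lambda=\sqrt b$. Otherwise $\Lambda>\sqrt{b_+}$ and $H(\Lambda)=0$.
\item[(b)] $\Lambda$ is nonincreasing in $\gamma$, satisfies $\Lambda\sim B/(\pi\sqrt\gamma)$ as $\gamma/B\to\infty$, and
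\[
\frac B{22a}\le\Lambda\le\min\Bigl\{\sqrt B,\frac B{2\sqrt\gamma}\Bigr\}.
\]
\item[(c)] If $y''=Qy$ with $-a^2\le Q\le b$, $y(x_0)=1-j$ and $y'(x_0)=j$, then $|y(x)|\le C_0a^{-j}\e^{\Lambda(x-x_0)}$ for $x\ge x_0$.
\item[(d)] There is a smooth $\lambda$ with $\|\lambda\|_\infty\le B$ such that
\[
\|\varphi(\cdot,-\gamma)\|_{L^1}\ge\frac{\e^\Lambda}{C(1+a)^j(1+\Lambda)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Part (a).} If $b\le0$, then $H(0+)>0$. If $b>0$, evaluation of $T_\pm$ gives $H(\sqrt b+)=H_0(\sqrt b/a)$, which is nonpositive exactly when $\gamma\le\kappa B$.

\emph{An extremal Lyapunov function.} Fix $\ell>\sqrt{b_+}$. Let $Q_*(r)=b$ for $r>\ell$ and $Q_*(r)=-a^2$ for $r\le\ell$, and put
\[
v(r)=\int_\ell^r\frac{\rho-\ell}{\rho^2-Q_*(\rho)}\,d\rho\ge0 .
\]
With $v_+=-\frac12\ln(\ell^2-b)-\ell T_+$ and $v_-=-\frac12\ln(\ell^2+a^2)+\ell T_-$, we have
\begin{equation}\label{v}
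v(r)=\begin{cases}
v_++\frac12\ln(r^2-b)+\ell\int_r^\infty(\rho^2-b)^{-1}d\rho,&r\ge\ell,\\[2pt]
v_-+\frac12\ln(r^2+a^2)-\ell\int_{-\infty}^r(\rho^2+a^2)^{-1}d\rho,&r\le\ell .
\end{cases}
\end{equation}
Note that $v_+-v_-=H(\ell)$ and $\e^{v_-}\le\e^{\pi\ell/a}/a$.

For a nonzero real solution of $y''=Qy$, let $r=y'/y$ and $V=|y|\e^{v(r)}\ge|y|$. Between zeros of $y$ we have $r'=Q-r^2$, so
\begin{equation}\label{V}
(\ln V)'=\ell+v'(r)\,(Q-Q_*(r))\le\ell .
\end{equation}
At a zero of $y$, the left and right limits of $V$ are $|y'|\e^{v_-}$ and $|y'|\e^{v_+}$. Thus $V$ is multiplied there by $\e^{H(\ell)}$.

\emph{The resonant solution.} Suppose $\gamma>\kappa B$. Take $\ell=\Lambda$ and $Q=Q_*(r)$. Then $r$ falls from $+\infty$ to $\Lambda$ over a length $T_+$, and from $\Lambda$ to $-\infty$ over a length $T_-$. This defines a periodic coefficient $\lambda$, equal alternately to $-B$ and $B$, for either initial condition in \eqref{sl}. Equality holds in \eqref{V} and $V$ has no jumps, so
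\begin{equation}\label{res}
V(x)=V(0+)\e^{\Lambda x}.
\end{equation}
The energy $\mathcal E=y'^2+\gamma y^2$ satisfies $\mathcal E'=-2\lambda yy'\le B\mathcal E/\sqrt\gamma$. At the zeros of $y$ it is proportional to $\e^{2\Lambda x}$. Hence $\Lambda\le B/(2\sqrt\gamma)$. This also holds when $\Lambda=\sqrt b$, because $4\gamma(B-\gamma)\le B^2$. Consequently $\Lambda\le\sqrt{B/2}$ for $\gamma\ge B/2$, and $\Lambda\le\sqrt B\le a$ always.

\emph{Part (c).} Take $\ell>\Lambda$, so that $V$ has no upward jumps. Then $|y(x)|\le V(x_0+)\e^{\ell(x-x_0)}$. If $j=1$, we have $V(x_0+)=\e^{v_+}\le\e^{\pi\ell/a}/a$. If $j=0$, we have $V(x_0)=\e^{v(0)}\le\e^{\ell^2/(2a^2)}$. Let $\ell\downarrow\Lambda\le a$.

\emph{Part (b).} Monotonicity for $\gamma\le B/2$ follows from (a). For $\gamma\ge B/2$ it suffices to prove that, for fixed $\ell\in(\sqrt{b_+},\sqrt{B/2})$, the inequality $H(\ell)\le0$ persists as $\gamma$ increases. Put $P_\pm(t)=(t\pm\ell)^2+\gamma\mp B$ and $W=1/P_++1/P_-$. Then
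\[
H=\int_0^\infty t\Bigl(\frac1{P_+}-\frac1{P_-}\Bigr)dt,\qquad
\partial_\gamma H=-\int_0^\infty t\Bigl(\frac1{P_+}-\frac1{P_-}\Bigr)W\,dt .
\]
The bracket has the sign of $t_*-t$, where $t_*=B/(2\ell)>\ell$. For $t\ge t_*$ both $P_\pm$ increase, so $W(t)\le W(t_*)$. For $t\le t_*$,
\[
W(t)\ge\frac4{P_++P_-}=\frac2{t^2+\ell^2+\gamma}\ge\frac2{t_*^2+\ell^2+\gamma}=W(t_*).
\]
It follows that $\partial_\gamma H\le-W(t_*)H$, which proves persistence.

For $\gamma\ge2B$, the equation $H(\Lambda)=0$ reads
\[
2\Lambda(T_++T_-)=\ln\Bigl(1+\frac{2B}{\Lambda^2+\gamma-B}\Bigr).
\]
Here $T_\pm\le\pi/a$ and the right side is at least $B/a^2$. So $\Lambda\ge B/(4\pi a)$. For $\gamma\le2B$, monotonicity gives $\Lambda\ge\sqrt B/(4\pi\sqrt3)\ge B/(22a)$. As $\gamma/B\to\infty$ we have $T_\pm\sim\pi/(2\sqrt\gamma)$, and the same equation gives the asymptotics.

\emph{Part (d).} If $a\le1$ or $\Lambda=\sqrt b$, take $\lambda=-B$ and integrate $\varphi=F(\cdot,b)$, using $\Lambda\le a$. Otherwise use the resonant solution $y$. For it,
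\[
(\sqrt2a)^{-1}\le\e^{v_+}=\e^{v_-}\le C_0/a,
\]
so $V(0+)\ge a^{-j}/\sqrt2$. Formula \eqref{v} gives $\e^{v(r)}\le C(1+|r|/a)$ for $r\le\Lambda$ and for $r\ge2a$. The bound extends to the remaining $r$, because $v$ increases there. Thus $V\le C(|y|+|y'|/a)$.

Divide $[0,1]$ into $\lceil a\rceil$ equal intervals $I$. The rescaled Sobolev inequality and $|y''|\le a^2|y|$ give
\[
\max_I\bigl(|y|+|y'|/a\bigr)\le Ca\int_I\bigl(|y|+|y''|/a^2\bigr)\le2Ca\int_I|y| .
\]
Therefore $\int_0^1V\le C\int_0^1|y|$, and \eqref{res} gives the claim for this piecewise constant $\lambda$. Solutions depend continuously on $\lambda\in L^1$, so mollification completes the proof.
\end{proof}

At moderate rates, the constant coefficient $-B$ is extremal at every point and every frequency. Termwise comparison of Picard series does not show this, because $|Q|$ may exceed $b$ and the spectral parameter is complex.

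\begin{lemma}\label{l-comp}
Suppose $\gamma\le\max\{m_1,B/(3-j)\}$ and $\|\lambda\|_\infty\le B$. Then
\[
|\varphi(x,s)|\le|F(x,s+B)|\qquad\text{for }0<x\le1,\quad\Re s=-\gamma .
\]
\end{lemma}

\begin{proof}
Let $\zeta=s+B=b+i\omega$ and $p=B+\lambda\in[0,2B]$. Let $A$ be $-d^2/dy^2$ on $(0,x)$, with the plant's condition at $0$ and the Dirichlet condition at $x$. Its eigenvalues $\alpha_n=m_n/x^2$ satisfy $\alpha_n+b>0$. Denote its real normalized eigenfunctions by $\chi_n$.

The operator $T=p^{1/2}(A+\zeta)^{-1}p^{1/2}$ is of trace class, and the Jost--Pais formula \cite{JP} gives
\[
\varphi(x,s)/F(x,\zeta)=\det(I-T).
\]
To verify it here, put $\sigma(y)=\sinh(y\sqrt\zeta)/\sqrt\zeta$. The resolvent kernel is $G(y,y')=F(y,\zeta)\sigma(x-y')/F(x,\zeta)$ for $y\le y'$. For $y_1<\dots<y_n$, row reduction gives
\[
\det[G(y_i,y_k)]=F(y_1,\zeta)\,\sigma(y_2-y_1)\cdots\sigma(y_n-y_{n-1})\,\sigma(x-y_n)/F(x,\zeta).
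\]
So the Fredholm series is the Picard series of $\varphi=F-\sigma*(p\varphi)$ divided by $F(x,\zeta)$.

We apply Carleman's inequality $|\det(I-T)|\le\exp(-\Re\operatorname{tr}T+\frac12\|T\|_{HS}^2)$, valid for every trace class operator \cite[Chapter 9]{Sim}. Bounding one factor $p$ in the Hilbert--Schmidt norm by $2B$, we obtain
\[
\Bigl|\frac{\varphi(x,s)}{F(x,\zeta)}\Bigr|\le\exp\Bigl(-\int_0^xp(y)J(y,\omega)\,dy\Bigr),\qquad
J(y,\omega)=\sum_n\frac{(\alpha_n-\gamma)\chi_n(y)^2}{(\alpha_n+b)^2+\omega^2}.
\]
It remains to show $J\ge0$. This is immediate if $\gamma\le m_1$.

Otherwise $\gamma\le B/(3-j)$ and $b>0$. The weight $W(\alpha)=(\alpha+b)^2/((\alpha+b)^2+\omega^2)$ is nondecreasing for $\alpha\ge0$. Hence $(\alpha_n-\gamma)(W(\alpha_n)-W(\gamma))\ge0$, and $J(y,\omega)\ge W(\gamma)J(y,0)$. Moreover, with $k=\sqrt b$,
\[
J(y,0)=g+B\,\partial_bg,\qquad g=\sum_n\frac{\chi_n(y)^2}{\alpha_n+b}=\frac1{kD(k)},\qquad
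-\partial_b\ln g=\frac{1+kD'/D}{2b}.
\]
If $j=1$, then $D=\coth ky+\coth k(x-y)$ decreases in $k$. So $-B\partial_b\ln g\le B/(2b)\le1$. If $j=0$, then $D=\tanh ky+\coth k(x-y)$ and
\[
\frac{kD'}D\le\frac{ky\,(1-\tanh^2ky)}{1+\tanh ky}=\frac{2ky}{\e^{2ky}+1}\le\frac13 .
\]
So $-B\partial_b\ln g\le2B/(3b)\le1$. In both cases $J(y,0)\ge0$.
\end{proof}

\subsection{Stabilization under NO gain feedback}
\subsubsection{Arbitrary decay rates}
The next theorem is our main result. It includes the rates of \cite[Theorems 6 and 7]{VK}, namely $c+\frac1{12}$ for Dirichlet actuation and $c+\frac18$ for Neumann actuation with $q>1$.

\begin{theorem}\label{th-main}
Let $B>0$, $c\ge0$, $q>0$ and $\gamma=c+\delta>0$ with $0\le\delta<\nu_1$. With $\Lambda=\Lambda(B,\gamma)$, define
\[
\Theta=(1+\Lambda)\,\e^{-\Lambda}\times\begin{cases}
\dfrac{\sin\sqrt\delta}{\sqrt\delta}\,\sqrt{1+B+\gamma}&\text{(Dirichlet)},\\[8pt]
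q\cos\sqrt\delta-\sqrt\delta\sin\sqrt\delta&\text{(Neumann)}.
\end{cases}
\]
There is an absolute constant $C$ such that, for the class \eqref{rd},
\[
\Theta/C\le\epsilon_\circ\le\epsilon^*\le C\Theta .
\]
Thus every NO gain of accuracy $\epsilon<\Theta/C$ gives decay at rate $\gamma$. If $\epsilon>C\Theta$, this decay fails for some smooth $\lambda$ in the class and some smooth time-independent error of accuracy $\epsilon$.
\end{theorem}

\begin{proof}
We have $\Theta\asymp\psi(-\gamma)(1+a)^j(1+\Lambda)\e^{-\Lambda}$. The upper bound on $\epsilon^*$ follows from \eqref{sandwich} and Lemma~\ref{l-growth}(d). It remains to prove, for every plant in the class, that
\begin{equation}\label{goal}
\psi(-\gamma)\,\Gamma\le\frac{C\e^\Lambda}{(1+a)^j(1+\Lambda)}.
\end{equation}

Write $s=-\gamma+i\omega$ and $\beta=\sqrt{|\omega|/2}$. By continuity we may assume $\omega\ne0$. Since $0<\nu_n+c-\gamma\le m_n$, the products \eqref{prod} give
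\begin{equation}\label{den}
|\psi(s)|\ge\psi(-\gamma)|F(1,i\omega)|\ge\psi(-\gamma)\frac{\e^\beta}{C(1+\beta)^j}.
\end{equation}

\emph{From real to complex frequencies.} Fix $x$ and consider
\[
f(k)=(k+ia)^j\varphi(x,-\gamma-k^2).
\]
This function is entire of exponential type at most $x$, because $|\varphi(x,s)|\le\cosh(x\sqrt{|s|+B})$ for all complex $s$. For real $t$, Lemma~\ref{l-growth}(c) at the rate $\gamma+t^2$ gives $|f(t)|\le C_0\e^{x\Lambda(B,\gamma+t^2)}$.

An entire function of type at most $x$ that is bounded on the real axis satisfies
\[
\ln|f(k)|\le x\Im k+\int_{\mathbb R}\ln|f|\,dP_k\quad(\Im k>0),\qquad dP_k(t)=\frac{\Im k\,dt}{\pi|k-t|^2};
\]
see \cite[Section 6.5]{Boas}. Choose $k=\beta(\pm1+i)$ with $-k^2=i\omega$. Using \eqref{den} and $|k+ia|\ge a+\beta$, we find
\begin{equation}\label{poisson}
\psi(-\gamma)|h(x,s)|\le C\Bigl(\frac{1+\beta}{a+\beta}\Bigr)^j\e^{\Lambda_kx-\beta(1-x)},\qquad
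\Lambda_k=\int_{\mathbb R}\Lambda(B,\gamma+t^2)\,dP_k(t).
\end{equation}
By Lemma~\ref{l-growth}(b), $\Lambda_k\le\Lambda$.

If $j=0$, integration of \eqref{poisson} proves \eqref{goal}. If $j=1$ and $a\le1$, the left side of \eqref{poisson} is bounded by an absolute constant: use \eqref{poisson} for $\beta\ge1$, and \eqref{den} with $|s|+B\le3$ for $\beta\le1$. So \eqref{goal} holds again. Assume from now on that $j=1$ and $a\ge1$, and put $\eta=1/(4C_0)$.

\emph{Frequencies with $\beta\le\eta a$.} Treat $i\omega\varphi$ as a source in $\varphi''=Q\varphi+i\omega\varphi$. Variation of constants and Lemma~\ref{l-growth}(c) give
\[
|\varphi(x,s)|\le\frac{C_0}a\e^{\Lambda x}+\frac{C_0|\omega|}a\int_0^x\e^{\Lambda(x-y)}|\varphi(y,s)|\,dy .
\]
Here $C_0|\omega|/a\le\beta/2$. By Gronwall's inequality and \eqref{den},
\begin{equation}\label{low}
\psi(-\gamma)|h(x,s)|\le\frac Ca\e^{\Lambda x}(1+\beta)\e^{-\beta/2}\le\frac{C}a\e^{\Lambda x}.
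\end{equation}

\emph{Frequencies with $\beta\ge\eta a$.} For $|t|\ge22a$, Lemma~\ref{l-growth}(b) gives $\Lambda(B,\gamma+t^2)\le B/(44a)\le\Lambda/2$. The $P_k$-measure of this set is at least the absolute constant
\[
2\eta'=\frac1\pi\int_{22/\eta}^\infty\frac{d\tau}{1+\tau^2}.
\]
Thus $\Lambda_k\le(1-\eta')\Lambda$, and \eqref{poisson} yields
\begin{equation}\label{high}
\psi(-\gamma)|h(x,s)|\le C\e^{(1-\eta')\Lambda}\e^{-\eta a(1-x)}.
\end{equation}
The final bounds in \eqref{low} and \eqref{high} do not depend on $\omega$. Each has integral over $[0,1]$ at most $C\e^\Lambda/(a(1+\Lambda))$. Their sum proves \eqref{goal}.
\end{proof}

If $c\ge B^2$, then $\Lambda\le1/2$. At the rates of \cite{VK}, the best threshold then has order $\sqrt{1+c}$ in the Dirichlet case and order $q$ in the Neumann case with $q>1$.

\subsubsection{Exact thresholds}
\begin{theorem}\label{th-exact}
Let $0\le c\le B$, $0<\gamma<c+\nu_1$ and $\gamma\le\max\{m_1,B/(3-j)\}$. Put $k=\sqrt{c-\gamma}$ and $b=B-\gamma$. For the class \eqref{rd},
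\[
\epsilon_\circ=\epsilon^*=\begin{cases}
\dfrac{\sinh k}k\cdot\dfrac b{\cosh\sqrt b-1}&\text{(Dirichlet)},\\[10pt]
(k\sinh k+q\cosh k)\,\dfrac{\sqrt b}{\sinh\sqrt b}&\text{(Neumann)}.
\end{cases}
\]
The formulas are continued analytically when $c-\gamma$ or $b$ is nonpositive.
\end{theorem}

\begin{proof}
Since $0<\nu_n+c-\gamma\le m_n/x^2+b$, Lemma~\ref{l-comp} and \eqref{prod} give
\[
|h(x,s)|\le\Bigl|\frac{F(x,s+B)}{\psi(s)}\Bigr|\le\frac{F(x,b)}{\psi(-\gamma)},\qquad\Re s=-\gamma .
\]
Equality holds for $\lambda=-B$ and $s=-\gamma$. By \eqref{sandwich}, both thresholds equal $\psi(-\gamma)/\int_0^1F(x,b)\,dx$.
\end{proof}

Some restriction on $\gamma/B$ is necessary. Take $\gamma=c$ with $\gamma/B\in(\kappa,1]$ fixed. By scaling and Lemma~\ref{l-growth}(a), $\Lambda-\sqrt b$ is a positive multiple of $\sqrt B$. Theorem~\ref{th-main} then shows that the formulas above are exponentially too large as $B\to\infty$.

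\subsubsection{Large target damping}
When $c$ is much larger than the required rate, the tolerance is larger still. Its order is attained by errors that excite oscillations with frequency of order $c^2$.

\begin{theorem}\label{th-large}
Let $\gamma>0$ and $c\ge\max\{1,2B,6\gamma\}$. For the class \eqref{rd}, we have $\epsilon_\circ\asymp\epsilon^*\asymp c$ in the Dirichlet case and $\epsilon_\circ\asymp\epsilon^*\asymp c(c+q)$ in the Neumann case.
\end{theorem}

\begin{proof}
For $\Re s=-\gamma$, let $k_1=\sqrt{s+c/2}$, $k_2=\sqrt{s+c}$ and $\varrho=|k_2|$. Both roots have argument in $[-\pi/4,\pi/4]$, real part at least $1/2$, and modulus comparable to $\varrho$. Hence
\[
\Re(k_2-k_1)=\Re\frac{c/2}{k_1+k_2}\asymp\frac c\varrho .
\]
Lemma~\ref{l-comp}, with $c/2$ in place of $B$, gives $|\varphi|\le|k_1|^{-j}\e^{x\Re k_1}$. The formula for $\psi$ and the inequality $|k_2-q|\le|k_2+q|$ give $|\psi|\asymp\varrho^{-j}(\varrho+q)^{1-j}\e^{\Re k_2}$. For an absolute $\eta>0$, therefore,
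\[
|h(x,s)|\le C(\varrho+q)^{j-1}\e^{-\eta(1-x)\varrho-2\eta c/\varrho}\le C(c+q)^{j-1}\e^{-2\eta\sqrt{c(1-x)}} .
\]
The last step uses $(c+q)/(\varrho+q)\le1+c/\varrho\le C\e^{\eta c/\varrho}$ and the arithmetic-geometric mean inequality. Integration gives $\Gamma\le C(c+q)^{j-1}/c$.

For the converse take $\lambda=0$, $k=(1+i)\beta$ and $s=k^2=2i\beta^2$, where $\beta=Nc$ and $N$ is a large absolute constant. Put
\[
\tilde\varphi(x)=2k^j\e^{-k}\varphi(x,s)=\e^{-k(1-x)}+(-1)^j\e^{-k(1+x)},\qquad Z=2k^j\e^{-k}\psi(s).
\]
Since $|\sqrt{s+c}-k|\le c/\beta\le1$, we have $|Z|\le C(\beta+q)^{1-j}$. Also
\[
\beta\int_0^1\tilde\varphi\,dx=\frac1{1+i}+O(\e^{-\beta}),\qquad
\beta\int_0^1\e^{-\beta(1-x)}\tilde\varphi\,dx=\frac1{2+i}+O(\e^{-\beta}).
\]
The two leading terms are linearly independent over $\mathbb R$. For large $N$ there are thus real $A_1,A_2=O(\beta|Z|)$ such that $e=A_1+A_2\e^{-\beta(1-x)}$ satisfies $\int e\tilde\varphi=Z$, that is, $\int e\varphi=\psi(s)$. This error has accuracy $Cc(c+q)^{1-j}$, and $\Re(\e^{st}\varphi)$ is a nonzero periodic solution of the closed loop.
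\end{proof}

\subsubsection{The $H^1$ estimate}
The Dirichlet theorem of \cite{VK} is stated in $H^1$. That conclusion also holds with the new thresholds.

\begin{proposition}
In the Dirichlet case, suppose that $\hat K_1$ is bounded and time-independent and that \eqref{decay} holds. Then \eqref{decay} also holds with $H^1$ norms and a new $M$, for initial states in $H^1$ that satisfy the closed-loop boundary conditions.
\end{proposition}

\begin{proof}
Here constants may depend on the plant, the gain and $\gamma$. First take data in the domain of the closed-loop generator, which consists of the $H^2$ functions with $u(0)=0$ and $u(1)=\int\hat K_1u$. Integration by parts and the interpolation inequality $\|u_x\|_\infty\le\eta\|u_{xx}\|_{L^2}+C_\eta\|u\|_{L^2}$ give
\begin{align*}
\frac12\frac d{dt}\|u_x\|_{L^2}^2&=-\int_0^1u_{xx}u_t\,dx+u_x(1,t)\int_0^1\hat K_1u_t\,dx\\
&\le-\frac12\|u_{xx}\|_{L^2}^2+C\|u\|_{L^2}^2\le-(\gamma+1)\|u_x\|_{L^2}^2+C'\|u\|_{L^2}^2 .
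\end{align*}
Insert \eqref{decay} and integrate. The estimate extends to compatible $H^1$ data by density.
\end{proof}

\section{Hyperbolic $2\times2$ system}\label{s-2x2}
Consider
\begin{equation}\label{sys}
u_t=-\lambda u_x+\sigma u+\omega v,\qquad v_t=\mu v_x+\theta u,\qquad u(0,t)=qv(0,t),\quad v(1,t)=U(t),
\end{equation}
with fixed $q\ne0$. The speeds $\lambda(x)\ge C_\lambda>0$ and $\mu(x)\ge C_\mu>0$ have Lipschitz derivatives. The functions $\sigma,\omega,\theta$ are Lipschitz and bounded in modulus by $B_\sigma,B_\omega,B_\theta$.

\subsection{Backstepping design}
We use the design of \cite{CVKB,DVK}, as in \cite[Section 4.1]{VK}. It provides continuous kernels $k_u,k_v$ such that
\[
\beta=v-\int_0^x\bigl(k_u(x,\xi)u+k_v(x,\xi)v\bigr)\,d\xi
\]
defines an $L^2$ isomorphism $(u,v)\mapsto(u,\beta)$. With $K_1=(k_u(1,\cdot),k_v(1,\cdot))$ and $U=\int_0^1K_1\cdot(u,v)\,d\xi+d$, the target system is
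\[
u_t=-\lambda u_x+\sigma u+\omega\beta+\int_0^x(\kappa_uu+\kappa_v\beta)\,d\xi,\qquad\beta_t=\mu\beta_x,
\]
with $u(0,t)=q\beta(0,t)$, $\beta(1,t)=d(t)$ and bounded kernels $\kappa_u,\kappa_v$. This system is well posed in $L^2$ for $L^2$ inputs. Its state vanishes within time $\int_0^1(1/\lambda+1/\mu)$ after the input is switched off. Thus (H1) holds for every $\gamma>0$.

Put $\tau(x)=\int_0^x1/\mu$. Since $\beta(0,t)=v(0,t)$, property (H2) holds with $\psi(s)=\e^{s\tau(1)}$ and
\[
\lambda\varphi_1'=(\sigma-s)\varphi_1+\omega\varphi_2,\qquad\mu\varphi_2'=s\varphi_2-\theta\varphi_1,\qquad\varphi(0,s)=(q,1).
\]

\subsection{Stabilization under NO gain feedback}
\begin{theorem}\label{th-2x2}
Let $\gamma>0$ and
\[
A=\begin{pmatrix}(B_\sigma+\gamma)/C_\lambda&B_\omega/C_\lambda\\ B_\theta/C_\mu&-\gamma/C_\mu\end{pmatrix},\qquad
Y(x)=\e^{xA}\begin{pmatrix}|q|\\1\end{pmatrix}.
\]
For the class \eqref{sys},
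\[
\epsilon_\circ=\epsilon^*=\frac{\e^{-\gamma/C_\mu}}{\int_0^1(Y_1+Y_2)\,dx}.
\]
\end{theorem}

\begin{proof}
For $\Re s=-\gamma$, the function $y=\e^{-s\tau(x)}\varphi$ satisfies
\[
y_1'=\Bigl(\frac{\sigma-s}\lambda-\frac s\mu\Bigr)y_1+\frac\omega\lambda y_2,\qquad y_2'=-\frac\theta\mu y_1 .
\]
So $m=(|y_1|,|y_2|)^T$ satisfies $m'\le(A+\gamma C_\mu^{-1}I)m$ almost everywhere, componentwise. This matrix has nonnegative entries, and therefore $m\le\e^{\gamma x/C_\mu}Y$. It follows that
\[
|h_i(x,s)|=|y_i(x)|\,\e^{\gamma(\tau(1)-\tau(x))}\le\e^{\gamma/C_\mu}Y_i(x).
\]
Equality holds at $s=-\gamma$ for the plant
\[
\lambda=C_\lambda,\quad\mu=C_\mu,\quad\sigma=B_\sigma,\quad\omega=B_\omega\operatorname{sign}q,\quad\theta=-B_\theta\operatorname{sign}q .
\]
Now apply \eqref{sandwich}.
\end{proof}

The threshold of \cite[Theorem 10]{VK} is doubly exponentially small in the coupling bounds, and it involves upper bounds on the speeds and their derivatives. The exact threshold does not involve those upper bounds. It is at least $\e^{-\gamma/C_\mu-\|A\|_1}/(1+|q|)$, where $\|A\|_1$ is the maximal absolute column sum.

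\section{Conclusion}\label{s-concl}
We have determined the best threshold in each of the four stabilization theorems of \cite{VK}: exactly for the hyperbolic plants, and up to absolute constants for the parabolic ones, with exact values at moderate rates. The two types of plant behave differently. Fast hyperbolic decay requires an error that is exponentially small in the rate. Fast parabolic decay does not, provided the target damping is raised together with the rate.

Two questions remain. We do not know whether the formulas of Theorem~\ref{th-exact} extend to the resonance transition $\gamma=\kappa B$. Also, the period of the resonant coefficient is short at high rates, so a fixed Lipschitz bound on the class may permit a larger threshold there. The dependence on such a bound is open.

\end{document}
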